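# How Small Must Exploitability Be? Nash Welfare and Incentive Compatibility with Many Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned mechanisms for allocating resources without money maximize Nash social welfare subject to a bound $\epsilon$ on expected *exploitability*, an agent's gain from her best misreport. We determine the value of this problem, up to constant factors, for a fixed number of agents and a large number $M$ of i.i.d. resources satisfying regularity and competition conditions. For every $\epsilon\le 1/M$, the least possible loss in log Nash welfare per agent, relative to proportional fairness, is
$$\Theta\Big(\min\Big\{1,\sqrt{\log(1/\epsilon)/M}\Big\}\Big).$$
This covers the distribution on which Zeng et al. (2025) evaluate RPF-Net. For two additive agents and $\log M\ll\log(1/\epsilon)\ll M$, we also find the exact leading constant.

Consequently, a mechanism with exponentially small exploitability can beat every incentive compatible mechanism by a constant factor. We prove the same separation for revenue in auctions with two independent additive bidders. The exponential scale is tight up to a logarithm in the exponent. For independent additive agents with smooth priors and values bounded away from zero, exploitability $e^{-O(M\log M)}$ allows a mechanism or auction to be made exactly incentive compatible at a small loss. An inverse polynomial bound suffices if it holds at every profile.

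## 1 Introduction

A supplier who divides resources among self-interested agents would like high Nash social welfare (NSW). She would also like incentive compatibility (IC), meaning that no agent ever gains by misreporting. Without payments these goals conflict. The proportional fairness (PF) mechanism maximizes NSW and can be manipulated. The Partial Allocation mechanism is IC for homogeneous utilities, but guarantees each agent only a $1/e$ fraction of her PF utility (Cole et al., 2013).

Zeng et al. (2023, 2025) look for a compromise. They train a neural mechanism to maximize expected log NSW while keeping expected exploitability below a tolerance $\epsilon$. Their regularized PF network, RPF-Net, comes close to the welfare of PF with much lower exploitability. The same relaxation, called expected regret, underlies the learning of auctions (Dütting et al., 2024).

This approach raises two questions that experiments cannot settle. (i) How much welfare must *any* mechanism give up to reach exploitability $\epsilon$? (ii) Does a mechanism with very small exploitability show what an IC mechanism could achieve? Our **main contributions** address both.

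- **The optimal trade-off.** Fix the number of agents, and let the $M$ resources be i.i.d. and satisfy Assumption 1. For large $M$ and all $0\le\epsilon\le1/M$, the optimal loss has order $\min\{1,\sqrt{\log(1/\epsilon)/M}\}$ (Theorem 1). Explicit deterministic mechanisms attain this rate, and the lower bound also applies to randomized mechanisms.

- **The exact constant.** For two additive agents and $\log M\ll\log(1/\epsilon)\ll M$, our bounds agree to first order (Theorem 2). For values uniform on $[0.1,1]$, the optimal loss is $\big(\tfrac{3}{7\sqrt5}+o(1)\big)\sqrt{\log(1/\epsilon)/M}$.

- **An exponential separation.** Under the same assumption, exploitability $e^{-cM}$ buys a constant factor of NSW over all IC mechanisms (Corollary 1). For a suitable prior on two independent additive bidders, it also buys a constant factor of revenue (Theorem 3). No general conversion to exact IC can therefore lose only $\mathrm{poly}(M)\,\epsilon^{\alpha}$ for a fixed $\alpha>0$.

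- **A nearly matching conversion.** For independent additive agents with smooth priors and values bounded away from zero, exploitability $e^{-O(M\log M)}$ suffices for conversion at a small loss, with or without payments. A uniform bound on exploitability need only be inverse polynomial (Theorem 4).

### 1.1 Related Work

**Resource allocation without payment:** Cole et al. (2013) and Bei et al. (2023) bound the worst-case approximation of PF under exact and multiplicatively approximate IC. Our lower bound shares one step with that of Cole et al.: it adds up unilateral deviations from a single profile. Their instances are chosen adversarially, whereas we measure welfare under a fixed product prior.

The closest stochastic result is by Halpern et al. (2026). For two agents and indivisible items, they exhibit an i.i.d. distribution on which deterministic IC mechanisms lose a constant fraction of utilitarian welfare. Their proof uses a characterization of those mechanisms. Ours allows divisible resources, lotteries, disposal and any fixed number of agents, and it quantifies the effect of $\epsilon>0$.

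**Linking decisions and artificial currency:** Jackson and Sonnenschein (2007) show that linking many independent decisions nearly removes Bayesian incentive constraints. Gorokh et al. (2021) replace payments by budgets of artificial currency, and Blanchard and Jaillet (2024) study convergence rates in repeated allocation. Our mechanism uses the artificial currency idea with Vickrey–Clarke–Groves (VCG) prices. Here a deviating agent knows all the other reports.

The quantity that governs our lower bound is the highest-order interaction term of optimal welfare. This term is the classical obstruction to budget balance in Groves mechanisms (Laffont and Maskin, 1980; Walker, 1980).

**From approximate to exact incentive compatibility:** Approximate *Bayesian* IC can be made exact at a small revenue loss (Daskalakis and Weinberg, 2012; Cai et al., 2021). Conitzer et al. (2020) also consider expected ex post regret, again with Bayesian IC as the target. For a single bidder, a discounting argument attributed to Nisan gives exact IC (see Gonczarowski and Weinberg, 2018). A version of it appears in the revenue part of Theorem 4. Wang et al. (2024) obtain exact IC by adjusting learned menus until the bidders' choices are compatible. We are not aware of an earlier exponential lower bound on the accuracy needed for conversion to dominant strategies.

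**Organization.** Section 2 states the problem. Section 3 presents the mechanism, and Section 4 develops the inequality behind the lower bounds. Section 5 gives the theorems, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries & Problem Formulation

There are $N\ge2$ agents and $M$ divisible resources, each with supply $b$. Agent $i$ has private values $v_i$ and demands $x_i$. Her utility for a bundle $a_i$ is
$$u_i(a_i)=\sum_{m=1}^M v_{im}\min\{a_{im},x_{im}\}.$$
In the *additive case*, $b=1$ and all demands equal $1$, so $u_i(a_i)=v_i\cdot a_i$.

**Definition 1 (Mechanism).** A mechanism $f$ maps reports $(v,x)$ to an allocation with $0\le a_{im}\le x_{im}$ and $\sum_i a_{im}\le b$, or to a lottery over such allocations. We write $f_{im}(v,x)$ for the expected amount allocated, and $u_i^f(v,x)$ for expected utility under truthful reports.

All mechanisms and tie-breaking rules are taken to be measurable. The PF mechanism maximizes the product of the utilities of the agents with $x_i\ne0$.

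**Definition 2 (Nash loss).** Given a prior $F$ on $(v,x)$, let
$$\mathrm{Loss}(f)=\mathbb E\Big[\frac1N\sum_{i:\,x_i\neq0}\log\frac{u_i^{PF}}{u_i^f}\Big].$$

Thus $e^{-\mathrm{Loss}(f)}$ is the fraction of PF utility that $f$ retains, in geometric mean. Agents who demand nothing are omitted because their utility is always zero.

**Definition 3 (Exploitability).** The exploitability $\mathrm{expl}_i(f,v,x)$ is the supremum of agent $i$'s gain in expected utility over her possible misreports, when the others report $(v_{-i},x_{-i})$. A mechanism is IC if this quantity is always zero.

### 2.1 The Design Problem

With equal agent weights, the training objective of Zeng et al. (2025), optimized over all mechanisms, is
$$\mathrm{Loss}^\star(\epsilon)=\inf\big\{\mathrm{Loss}(f):\ \mathbb E[\mathrm{expl}_i(f,v,x)]\le\epsilon\ \text{ for all } i\big\}.\tag{1}$$

For the demands $x_1,\dots,x_N$ on a single resource, define
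$$\Delta(x)=\sum_{S\subseteq[N]}(-1)^{N-|S|}\min\Big\{b,\sum_{i\in S}x_i\Big\}.$$

**Assumption 1.** All $v_{im}$ and $x_{im}$ are independent. The values have a common distribution function $G$ on $[\nu,1]$, where $0<\nu<1$, with density between $1/\kappa$ and $\kappa$. The demands have a common law on $\{0\}\cup[d,b]$, where $d>0$. With positive probability, $\Delta(x)\neq0$.

The last condition expresses competition among all $N$ agents. It holds in the additive case, where $|\Delta|=1$.

The assumption also holds for the experimental distribution of Zeng et al. (2025). There $b=N/2$, values are uniform on $[0.1,1]$, and each demand is zero or uniform on $[0.1,1]$ with equal probability. When all demands are slightly above $1/2$, only the full set of agents exceeds the supply, and $\Delta=b-\sum_ix_i\ne0$.

Under Assumption 1, $c$ and $C$ denote positive constants that may change from line to line. They depend on $N$, $b$ and the two laws, and never on $M$ or $\epsilon$.

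### 2.2 The Interaction Term

Consider one resource. Let $a^\star$ serve the demands in decreasing order of value until the supply runs out. This maximizes total utility, and the maximum is
$$W(v,x)=\sum_iv_ia_i^\star=\int_0^1\min\Big\{b,\sum_ix_i\mathbf 1[v_i>s]\Big\}\,ds.$$
Let $\mathbb E_i$ average over $v_i$ alone. Define
$$\overline W=\mathbb E W,\qquad W^\circ=\prod_{i=1}^N(I-\mathbb E_i)\,W,\qquad \sigma^2=\mathbb E[(W^\circ)^2].$$
The function $W^\circ$ is the top term of the Hoeffding decomposition of $W$ in the values. It is bounded and satisfies $\mathbb E_iW^\circ=0$ for each $i$. As it is an orthogonal projection of $W$, we have $\mathbb E[W^\circ W]=\sigma^2$.

The integrand defining $W$ is a multilinear polynomial in the bits $\mathbf 1[v_i>s]$, with top coefficient $\Delta(x)$. Hence $W^\circ=\Delta(x)\int_0^1\prod_i(\mathbf 1[v_i>s]-1+G(s))\,ds$, and
$$\sigma^2=\mathbb E[\Delta^2]\int_0^1\!\!\int_0^1\big(G(\min\{s,t\})-G(s)G(t)\big)^N ds\,dt>0.\tag{2}$$

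With $M$ resources, apply $a^\star$ to each and let $u_i^\star$ be the resulting utility. Its mean is $\bar u=M\overline W/N$. The *shortfall* of a mechanism is
$$r(f)=\overline W-\frac1M\sum_i\mathbb E\,u_i^f\ \ge0.$$

## 3 Externality Budget Mechanism

Each agent may choose any bundle whose harm to the other agents stays within a budget. Let $W_{-i,m}(s)$ be the largest total reported utility that the other agents can obtain from $s$ units of resource $m$. Define
$$\mathrm{cost}_i(y)=\sum_m\big(W_{-i,m}(b)-W_{-i,m}(b-y_m)\big),\qquad P_i=\mathrm{cost}_i(a_i^\star).$$
The quantity $P_i$ would be agent $i$'s VCG payment if money were available.

> **Mechanism: Externality Budget (EB).** Each agent has a budget $B_i\ge1$, which may depend on the other agents' reports.
>
> (1) For each $i$, compute $y_i\in\arg\max\{u_i(y):\ 0\le y\le x_i,\ \mathrm{cost}_i(y)\le B_i\}$ using the reports.
>
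> (2) If $\sum_iy_{im}\le b$ for all $m$, allocate $y$. Otherwise allocate $y/N$.

Step (1) is a fractional knapsack problem. The output is always feasible because demands are at most $b$.

**Proposition 1.** *For types in the ranges of Assumption 1, EB has the following properties.*

*(a) At any profile where $y$ is feasible, every agent has zero exploitability.*

*(b) If the values for each resource are distinct and $P_i>B_i$, then $y_i\le a_i^\star$ and $u_i(y_i)\ge(B_i/P_i)\,u_i^\star$.*

*(c) Every agent with $x_i\neq0$ receives utility at least $\nu\min\{d,1\}/N$.*

Each $P_i$ is a sum of $M$ independent bounded terms. If the budgets lie $t$ below its mean, EB loses $O(t)$ utility on typical profiles. It is then manipulable with probability only $e^{-\Omega(t^2/M)}$.

## 4 Exploitability on Unlikely Profiles

To show that this loss is necessary, we perturb the prior in a way that is invisible once any one agent's values are removed. Put $\varphi=W^\circ/\sigma$. For small $\delta>0$, let $F_\delta$ draw the resources independently, each with density $1+\delta\varphi$ relative to its original law. Write $\mathbb E_\delta$ for expectation under $F_\delta$.

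Since $\mathbb E_i\varphi=0$, the law of $(v_{-i},x)$ is unchanged. On each resource, let $G_\delta(\cdot\mid v_{-i},x)$ be the conditional distribution function of agent $i$'s value. Consider the misreport
$$v'_{im}=G^{-1}\big(G_\delta(v_{im}\mid v_{-i},x)\big).\tag{3}$$
If $(v,x)\sim F_\delta$, then $(v_i',v_{-i},x)\sim F$. Each agent can therefore restore the original distribution on her own.

The perturbation raises optimal welfare by $\sigma\delta$ per resource. If the mechanism is nearly efficient under $F$, then *each* agent can claim almost all of this increase by using (3). The mechanism cannot meet all $N$ claims.

**Proposition 2.** *Under Assumption 1 there is a constant $\delta_0>0$ such that, for every $0<\delta\le\delta_0$, every mechanism $f$ with shortfall $r$, and every $i$,*
$$\frac1M\sum_m\mathbb E\,|f_{im}-a^\star_{im}|\le C\sqrt r,\tag{4}$$
$$\frac1M\sum_m\mathbb E_\delta\big[(v_{im}-v'_{im})\,f_{im}(v_i',v_{-i},x)\big]\ge\sigma\delta-C\delta^2-C\delta\sqrt r.\tag{5}$$
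*Consequently,*
$$r+C\delta\sqrt r+C\delta^2+\frac1M\sum_i\mathbb E_\delta[\mathrm{expl}_i]\ \ge\ (N-1)\,\sigma\delta.\tag{6}$$

On typical draws from $F_\delta$, the likelihood ratio with respect to $F$ is about $e^{\delta^2M/2}$. The constraint in (1) thus controls exploitability under $F_\delta$ up to $\delta\approx\sqrt{2\log(1/\epsilon)/M}$.

## 5 Theoretical Guarantees

### 5.1 The Optimal Trade-off

Write $\ell=\log(1/\epsilon)$, with $\ell=\infty$ when $\epsilon=0$.

**Theorem 1 (Trade-off).** *Under Assumption 1, there are constants $c,C,M_0>0$ such that, for all $M\ge M_0$ and $0\le\epsilon\le1/M$,*
$$c\min\Big\{1,\sqrt{\ell/M}\Big\}\ \le\ \mathrm{Loss}^\star(\epsilon)\ \le\ C\min\Big\{1,\sqrt{\ell/M}\Big\}.$$
*The upper bound is attained by EB or by equal division.*

The lower bound uses only misreports of values. It applies to every network architecture, even with exact knowledge of the prior.

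**Theorem 2 (Exact constant).** *Under Assumption 1, consider the additive case with $N=2$. If $M\to\infty$ with $\ell/\log M\to\infty$ and $\ell/M\to0$, then*
$$\mathrm{Loss}^\star(\epsilon)=(1+o(1))\,\frac{\sigma}{\overline W}\sqrt{\frac{2\ell}{M}}.$$
*EB with suitable budgets attains this value.*

For values uniform on $[\nu,1]$, equation (2) gives $\sigma^2=(1-\nu)^2/90$, and $\overline W=(2+\nu)/3$. At $\nu=0.1$, the coefficient of $\sqrt{\ell/M}$ is $3/(7\sqrt5)\approx0.192$.

Comparing Theorem 1 at $\epsilon=0$ and at $\epsilon=e^{-cM}$, for a small enough $c$, gives the separation.

**Corollary 1.** *Under Assumption 1 there is $c>0$ such that, for all large $M$, some deterministic mechanism $f$ has expected exploitability at most $e^{-cM}$ and satisfies*
$$\mathrm{Loss}(f)\le\mathrm{Loss}(g)-c\qquad\text{for every IC mechanism } g.$$

The proof of Theorem 1 shows that this $f$ has zero exploitability outside an event of exponentially small probability. A test on polynomially many sampled profiles will, with high probability, find no violation, even if it computes every best misreport exactly.

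### 5.2 Separation for Auctions

An *auction* is a mechanism for the additive case that also charges nonnegative payments. Utility is value minus payment, and truthful utility must be nonnegative at every profile. Exploitability is defined as before, and $\mathrm{Rev}$ denotes expected revenue.

**Theorem 3 (Auctions).** *There are absolute constants $c,\nu>0$ with the following property. For every large $M$, there is a distribution on $[\nu,1]^M$ such that, for two bidders drawn independently from it, some auction $f$ has expected exploitability at most $e^{-cM}$ and*
$$\mathrm{Rev}(f)\ge\mathrm{Rev}(g)+cM\qquad\text{for every IC auction } g.$$

Revenue is at most $M$, so this is a constant-factor gap. In the construction, a bidder's values for different items share a random scale factor.

### 5.3 Recovering Exact Incentive Compatibility

Write $\xi\circ v$ for the coordinatewise product. Call the law of $v_i$ *$\Lambda$-smooth*, where $\Lambda\ge1$, if
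$$d_{TV}(v_i,\ \xi\circ v_i)\le\Lambda\,\|\mathbf 1-\xi\|_\infty\qquad\text{for all }\xi\in(0,1]^M.$$
This permits correlation across resources. The uniform law on $[\nu,1]^M$ has $\Lambda=M/(1-\nu)$. The law used for Theorem 3 is a mixture of rescaled uniform laws on $[1/2,1]^M$, so it has $\Lambda=2M$.

**Theorem 4 (Conversion).** *Consider the additive case with independent agents whose laws are $\Lambda$-smooth and supported on $[\nu,1]^M$, where $\nu>0$. Let $0<\eta\le1$ and $\beta=\eta\nu/(NM\Lambda)$. Suppose that $f$ satisfies one of the following for all agents:*

*(i) its expected exploitability is at most $\beta^{21M}$;*

*(ii) it is defined on $[0,1]^{NM}$ and has exploitability at most $\beta^4$ at every profile there.*

*If $f$ is payment-free, there is a payment-free IC mechanism on $[\nu,1]^{NM}$ with loss at most $\mathrm{Loss}(f)+7\eta$. If $f$ is an auction, there is an IC auction on $[\nu,1]^{NM}$ with revenue at least $\mathrm{Rev}(f)-9\eta M$.*

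Take $\nu$ and $\eta$ to be small constants, and let $N$ and $\Lambda$ be polynomial in $M$. Expected exploitability $e^{-O(M\log M)}$ then suffices for conversion. By Corollary 1 and Theorem 3, exploitability $e^{-\Omega(M)}$ is necessary in both settings, already for two agents.

## 6 Conclusion

With many i.i.d. resources, the welfare cost of reducing expected exploitability to $\epsilon$ grows like $\sqrt{\log(1/\epsilon)}$ until it reaches a constant. The incentive constraints responsible for this constant loss concern profiles that sampling almost never produces. A learned mechanism can therefore be nearly impossible to manipulate on sampled data and still outperform every IC mechanism. Theorem 4(ii) suggests searching adversarially over profiles, as well as misreports, when the aim is to approximate IC.

The results have several limits. The separations are asymptotic, with constants that we have not optimized and that deteriorate as $N$ grows. The exact constant is proved only for two additive agents. The conversion is an existence result for additive utilities and smooth priors, and a factor of $\log M$ remains between the necessary and sufficient exponents.

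## References

- X. Bei, B. Tao, J. Wu, M. Yang (2023). The incentive guarantees behind Nash welfare in divisible resources allocation. arXiv:2308.08903.
- M. Blanchard, P. Jaillet (2024). Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066.
- Y. Cai, A. Oikonomou, G. Velegkas, M. Zhao (2021). An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *SODA*.
- R. Cole, V. Gkatzelis, G. Goel (2013). Mechanism design for fair division. *EC*.
- V. Conitzer, Z. Feng, D. Parkes, E. Sodomka (2020). Welfare-preserving ε-BIC to BIC transformation with negligible revenue loss. arXiv:2007.09579.
- C. Daskalakis, S. M. Weinberg (2012). Symmetries and optimal multi-dimensional mechanism design. *EC*.
- P. Dütting, Z. Feng, H. Narasimhan, D. Parkes, S. Ravindranath (2024). Optimal auctions through deep learning: Advances in differentiable economics. *Journal of the ACM*.
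- Y. Gonczarowski, S. M. Weinberg (2018). The sample complexity of up-to-ε multi-dimensional revenue maximization. arXiv:1808.02458.
- A. Gorokh, S. Banerjee, K. Iyer (2021). From monetary to nonmonetary mechanism design via artificial currencies. *Mathematics of Operations Research*.
- D. Halpern, A. Psomas, S. Zhang (2026). Truthful fair division under stochastic valuations. arXiv:2602.12359.
- M. Jackson, H. Sonnenschein (2007). Overcoming incentive constraints by linking decisions. *Econometrica*.
- J.-J. Laffont, E. Maskin (1980). A differential approach to dominant strategy mechanisms. *Econometrica*.
- M. Walker (1980). On the nonexistence of a dominant strategy mechanism for making optimal public decisions. *Econometrica*.
- T. Wang, Y. Jiang, D. Parkes (2024). GemNet: Menu-based, strategy-proof multi-bidder auctions through deep learning. *EC*.
- S. Zeng, S. Bhatt, E. Kreacic, P. Hassanzadeh, A. Koppel, S. Ganesh (2023). Learning payment-free resource allocation mechanisms. arXiv:2311.10927.
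- S. Zeng, S. Bhatt, A. Koppel, S. Ganesh (2025). Regularized proportional fairness mechanism for resource allocation without money. *TMLR*; arXiv:2501.01111.

## A Proof of Proposition 1

Each $W_{-i,m}$ is concave and nondecreasing, with slope at most $1$. So each term of $\mathrm{cost}_i$ is convex, nondecreasing and zero at zero, and $\mathrm{cost}_i(y)\le\|y\|_1$.

**(a)** Neither $\mathrm{cost}_i$ nor $B_i$ depends on agent $i$'s report. Every report gives her a bundle of cost at most $B_i$. Truncating that bundle at her true demands preserves its utility and does not raise its cost. Its utility is therefore at most $u_i(y_i)$, which she obtains by reporting truthfully.

**(b)** With distinct positive values, the efficient allocation is unique. Thus $a_i^\star$ uniquely maximizes $u_i-\mathrm{cost}_i$ over $[0,x_i]$, coordinate by coordinate. Since $B_i>0$, convex duality gives $\mu\ge0$ such that $y_i$ maximizes $u_i-\mu\,\mathrm{cost}_i$ over the same box.

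Suppose $\mu\le1$. If $y_{im}<a^\star_{im}$, raising that coordinate to $a^\star_{im}$ adds strictly more utility than cost, which improves $u_i-\mu\,\mathrm{cost}_i$. Hence $y_i\ge a_i^\star$. This contradicts $\mathrm{cost}_i(y_i)\le B_i<P_i$, so $\mu>1$.

If $y_{im}>a^\star_{im}$, lowering that coordinate to $a^\star_{im}$ removes strictly more cost than utility, which again improves the objective. Hence $y_i\le a_i^\star$. Finally, $(B_i/P_i)a_i^\star$ is affordable by convexity, which gives the utility bound.

**(c)** The agent can afford $\min\{d,1\}$ units of any resource that she demands. Step (2) loses at most a factor of $N$. ∎

## B Proof of Proposition 2

**Proof of (4).** Fix a profile and a resource, and number the agents in decreasing order of value. Put $v_{N+1}=0$ and $D_k=\sum_{j\le k}(a_j^\star-f_j)$. The greedy allocation maximizes every such partial sum, so $D_k\ge0$. Summation by parts expresses the welfare lost on this resource as
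$$R=\sum_{k=1}^N(v_k-v_{k+1})D_k.$$
If all gaps $v_k-v_{k+1}$ are at least $s$, then $|a_k^\star-f_k|=|D_k-D_{k-1}|\le R/s$. The values have bounded density, so some gap is below $s$ with probability at most $Cs$. Averaging over profiles and resources bounds the left side of (4) by $r/s+Cs$. Optimizing over $s>0$ proves (4).

**Proof of (5).** Choose $\delta_0\le1/(2\|\varphi\|_\infty)$. The conditional distribution function in (3) is continuous and differs from $G$ by at most $\delta\|\varphi\|_\infty$. The lower bound on the density then gives
$$|v_{im}-v'_{im}|\le C\delta.$$

Fix a resource. Let $\omega$ be its true profile and $\omega'$ its profile after the misreport. The allocation $a^\star(\omega)$ is feasible at $\omega'$, so
$$(v_i-v_i')\,a_i^\star(\omega)\ge W(\omega)-W(\omega').$$
Under $F_\delta$, the right side has mean $\delta\,\mathbb E[\varphi W]=\sigma\delta$.

The allocations $a^\star(\omega)$ and $a^\star(\omega')$ agree unless another agent's value lies within $C\delta$ of $v_i'$. This has probability at most $C\delta$, because $\omega'$ has the original law. Therefore
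$$\mathbb E_\delta\big[(v_i-v_i')\,a_i^\star(\omega')\big]\ge\sigma\delta-C\delta^2.$$
The full misreported profile has law $F$. By (4), replacing $a^\star$ with $f$ changes the average over resources by at most $C\delta\sqrt r$. This proves (5).

**Proof of (6).** Agent $i$ can report $(v_i',x_i)$, so
$$u_i^f+\mathrm{expl}_i\ge\sum_mv_{im}f_{im}(v_i',v_{-i},x).$$
Write $v_{im}=v'_{im}+(v_{im}-v'_{im})$, take expectations, apply (5), and sum over agents:
$$\frac1M\sum_i\mathbb E_\delta[u_i^f+\mathrm{expl}_i]\ge\overline W-r+N(\sigma\delta-C\delta^2-C\delta\sqrt r).$$
Feasibility gives $\frac1M\sum_i\mathbb E_\delta u_i^f\le\overline W+\sigma\delta$. Subtracting proves (6). ∎

## C Proof of Theorem 1

We first relate Nash loss to utility.

**Lemma 1.** *Under Assumption 1, the following hold for large $M$.*

*(a) Every mechanism has $\mathrm{Loss}(f)\ge r(f)/\overline W-C/M$.*

*(b) Let $0\le\tau<1$. If, with probability at least $1-q$, EB gives all agents utility at least $(1-\tau)\bar u$, then*
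$$\mathrm{Loss}(\mathrm{EB})\le-\log(1-\tau)+Cq\log M+C/M.$$

*Proof.* Let $J(f)=\mathbb E\big[\frac1N\sum_{i:x_i\ne0}\log(u_i^f/\bar u)\big]$, so that $\mathrm{Loss}(f)=J(PF)-J(f)$. From $\log z\le z-1$,
$$J(f)\le-r(f)/\overline W+\Pr[x_1=0]\le-r(f)/\overline W+e^{-cM}.\tag{7}$$
In particular, $J(PF)\le C/M$. For EB, Proposition 1(c) bounds every logarithm in $J$ below by $-C\log M$. This proves (b).

For (a), it remains to show $J(PF)\ge-C/M$. Compare PF with the feasible allocation $(1-1/M)a^\star+x/(NM)$. The variable $Z=u_i^\star/\bar u$ has mean $1$ and variance at most $C/M$. Hoeffding's inequality gives $\Pr[Z<1/2]\le e^{-cM}$.

When $Z\ge1/2$, agent $i$'s logarithm under the comparison allocation is at least
$$\log(1-1/M)+(Z-1)-2(Z-1)^2.$$
When $Z<1/2$ and $x_i\ne0$, her utility is at least $\nu d/(NM)$, so her logarithm is at least $-C\log M$. Since $\mathbb E[(Z-1)\mathbf 1[Z\ge1/2]]\ge0$, taking expectations proves the claim. ∎

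**Upper bound.** Let $\bar p=\mathbb E P_i/M$, which does not depend on $i$ or $M$. If $\Delta(x)\ne0$ on a resource, all demands are positive and their sum exceeds $b$. The agent with the highest value then displaces someone. Hence $\bar p>0$.

Put $t=2b\sqrt{M\ell}$. First suppose $t\le c_1M$ for a sufficiently small constant $c_1$, and run EB with $B_i=\bar pM-t$. Both $P_i$ and $u_i^\star$ are sums of $M$ independent terms in $[0,b]$. By Hoeffding's inequality, with probability at least $1-4N\epsilon^8$,
$$|P_i-\bar pM|<t\quad\text{and}\quad|u_i^\star-\bar u|<t\qquad\text{for all }i.$$
Values are almost surely distinct. On this event, Proposition 1 shows that $y$ is feasible, exploitability is zero, and every utility is at least
$$\frac{\bar pM-t}{\bar pM+t}\,(\bar u-t)\ge(1-Ct/M)\,\bar u.$$
Exploitability never exceeds $bM$. Its expectation is therefore at most $4NbM\epsilon^8$, which is at most $\epsilon$ for large $M$ because $\epsilon\le1/M$. Lemma 1(b) gives loss at most $C\sqrt{\ell/M}$.

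If $t>c_1M$, including the case $\epsilon=0$, use equal division: $a_{im}=\min\{x_{im},b/N\}$. This is IC and has loss at most $\log N$, which is of the required order.

**Lower bound.** Let $f$ be feasible for (1). Set $\delta=\min\{\delta_1,\sqrt{\ell/(2M)}\}$ for a sufficiently small constant $\delta_1\le\delta_0$. The likelihood ratio $L=dF_\delta/dF$ satisfies $\mathbb EL^2=(1+\delta^2)^M$. By Cauchy–Schwarz,
$$\mathbb E_\delta[\mathrm{expl}_i]\le\big(e^{\delta^2M}\,bM\epsilon\big)^{1/2}\le\sqrt{bM}\,\epsilon^{1/4}\le\sqrt b\,M^{1/4}.$$
Insert this in (6) and use $C\delta\sqrt r\le r+C^2\delta^2/4$. We obtain
$$2r\ge(N-1)\sigma\delta-C\delta^2-CM^{-3/4}.$$
For large $M$ we have $\delta\ge M^{-1/2}$. With $\delta_1$ small, it follows that $r\ge c\delta$. Lemma 1(a) completes the proof. ∎

## D Proof of Theorem 2

Fix $0<\rho<1/2$. We prove both bounds up to a factor $1+O(\rho)$ and then let $\rho\to0$.

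**Lower bound.** Let $f$ be feasible for (1), and take $\delta=(1-\rho)\sqrt{2\ell/M}$. Under $F_\delta$, the variable $\log L$ is a sum of $M$ independent terms. Each has absolute value at most $C\delta$ and mean
$$\mathbb E[(1+\delta\varphi)\log(1+\delta\varphi)]=\delta^2/2+O(\delta^3).$$
The total mean is $(1+o(1))(1-\rho)^2\ell$. Hoeffding's inequality gives $\Pr_\delta[\log L>\ell]\le e^{-c\rho^2\ell}$. Splitting according to this event,
$$\mathbb E_\delta[\mathrm{expl}_i]\le e^\ell\epsilon+Me^{-c\rho^2\ell}\le2$$
for large $M$. Thus (6) yields $r+C\delta\sqrt r\ge(1-o(1))\sigma\delta$. If $r\le\sigma\delta$, the second term on the left is $o(\delta)$. In either case $r\ge(1-o(1))\sigma\delta$, and Lemma 1(a) gives the bound.

**Upper bound.** Let $j$ denote the agent other than $i$. Here $\mathrm{cost}_i(y)=v_j\cdot y$. For a single resource, $\bar p=\frac12\mathbb E\min\{v_1,v_2\}$. Put $k(s)=\mathbb E\min\{s,v_1\}-\bar p$, which has mean $\bar p$ under $G$. Since $\min\{v_1,v_2\}=v_1+v_2-W$, its Hoeffding decomposition is
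$$\min\{v_1,v_2\}=k(v_1)+k(v_2)-W^\circ(v_1,v_2).\tag{8}$$
Run EB with
$$t=(1+\rho)\,\sigma\sqrt{2M\ell},\qquad B_i=\max\Big\{1,\ \sum_mk(v_{jm})-t/2\Big\}.$$
Since $t=o(M)$, both maxima equal their second argument except with probability $e^{-cM}$.

*Exploitability.* Order the resources by decreasing ratio $v_{1m}/v_{2m}$. These ratios are almost surely distinct. The bundle $y_1$ is a prefix of this order and $y_2$ is a suffix, each with at most one fractional resource. If they overallocate some resource, then $y_1+y_2\ge\mathbf 1$, with strict inequality there. Consequently,
$$B_1+B_2\ge v_2\cdot y_1+v_1\cdot y_2>\sum_m\min\{v_{1m},v_{2m}\}.$$
Outside the exceptional event, (8) turns this into $\sum_mW^\circ(v_{1m},v_{2m})>t$. Bernstein's inequality bounds its probability by
$$\exp\Big(-\frac{t^2}{2M\sigma^2+Ct}\Big)\le\epsilon^{1+\rho}$$
for large $M$. By Proposition 1(a), expected exploitability is at most $M(e^{-cM}+\epsilon^{1+\rho})\le\epsilon$.

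*Welfare.* By the preceding bound and Hoeffding's inequality, the following all hold with probability $1-M^{-\omega(1)}$:

- the allocation $y$ is feasible;
- $|P_i-B_i-t/2|\le\rho t$ and $u_i^\star\ge\bar u-\rho t$ for both agents;
- for both agents, the resources with $1<v_{im}/v_{jm}\le1+\rho$ have total cost at least $t$.

The last statement holds because that total cost has mean proportional to $M$, while $t=o(M)$.

Agent $i$ can make $a_i^\star$ affordable by giving up cost $P_i-B_i$ from these resources. Hence
$$u_i(y_i)\ge\bar u-\rho t-(1+\rho)(\tfrac12+\rho)t.$$
Since $\bar u=M\overline W/2$, Lemma 1(b) bounds the loss by $(1+O(\rho)+o(1))\,t/(M\overline W)$. ∎

## E Proof of Theorem 3

**The prior.** Bidder $i$ has value vector $\theta_iv_i$. The entries of $v_i$ are independent and uniform on $[1/2,1]$. The scale $\theta_i$ is independent of $v_i$ and lies in $\{1,K,H\}$, where $H=4K$ and $K>2$ is a constant chosen below. Its probabilities $q_1,q_K,q_H>0$ sum to one and satisfy
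$$(K-1)(q_K+q_H)=q_1/2,\qquad(H-K)q_H=(K-\tfrac12)q_K.\tag{9}$$
The three scales have disjoint ranges of values. Dividing all values and payments by $H$ at the end gives the normalization in the theorem.

The quantities $a^\star$, $\overline W$, $\sigma$ and $\bar p$ below refer to the unscaled values $v$. Put $\alpha=\overline W/2$ and $\mu=\mathbb Ev_{im}$, so that $\mu>\alpha$.

By (9), the virtual values of the scale are $\phi(1)=\phi(K)=1/2$ and $\phi(H)=H$, and their mean is $1$. Writing $q=q_H$, the last fact reads $(1-q)/2+qH=1$. The optimal virtual welfare per item is
$$\overline R=\mathbb E\max_i\phi(\theta_i)v_{im}=(1-q)^2\alpha+2q(1-q)H\mu+2q^2H\alpha.$$

**IC auctions fall short of $M\overline R$.** Let $g$ be an IC auction. Fix $v$ and the other bidder's scale. Let $U(\theta)$ be bidder $i$'s utility at scale $\theta$, and let $w(\theta)=v_i\cdot g_i$ there. Individual rationality and IC give
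$$U(1)\ge0,\qquad U(K)\ge U(1)+(K-1)w(1),\qquad U(H)\ge U(K)+(H-K)w(K).$$
By (9), her expected payment $\mathbb E[\theta w-U]$ is at most $\mathbb E[\phi(\theta)w]$.

Let $r_1$ and $r_2$ be the shortfalls of the allocation rules $v\mapsto g(v_1,Kv_2)$ and $v\mapsto g(Kv_1,v_2)$. At these scale profiles both virtual values equal $1/2$. Therefore
$$\mathrm{Rev}(g)\le M\big(\overline R-\tfrac12q_1q_K(r_1+r_2)\big).\tag{10}$$

Now draw $v\sim F_\delta$ and consider the true profile $(Kv_1,Kv_2)$. Bidder 1 can submit the vector $v_1'$ from (3), at scale $1$. Individual rationality limits the resulting payment to $M$, and her truthful payment is nonnegative. So IC implies
$$v_1\cdot g_1(Kv_1,Kv_2)\ge v_1\cdot g_1(v_1',Kv_2)-M/K.$$
By (4) and (5), the right side has expectation at least
$$M\big(\alpha+\sigma\delta-C\delta^2-C\sqrt{r_1}-1/K\big),$$
where $C$ does not depend on $K$. The same holds for bidder 2 with $r_2$. The two left sides have total expectation at most $M(2\alpha+\sigma\delta)$. Hence
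$$C(\sqrt{r_1}+\sqrt{r_2})\ge\sigma\delta-2C\delta^2-2/K.$$
Fix $\delta$ small and then $K$ large, so that the right side is positive. By (10), $\mathrm{Rev}(g)\le M(\overline R-c_2)$ for an absolute constant $c_2>0$.

**A nearly IC auction approaches $M\overline R$.** Fix a small $\rho>0$. Let
$$A_i=\{y\in[0,1]^M:\ v_j\cdot y\le(\bar p-\rho')M\},$$
where $\rho'>0$ is small relative to $\rho$. By Proposition 1(b) and Hoeffding's inequality, the following hold for both bidders with probability $1-e^{-cM}$, where $c$ depends on $\rho$:

- the bundle $y_i$ maximizing $v_i\cdot y$ over $A_i$ satisfies $y_i\le a_i^\star$;
- $|v_i\cdot y_i-\alpha M|\le\rho M$ and $|v_i\cdot\mathbf 1-\mu M|\le\rho M$.

Put $\pi=(\alpha-2\rho)M$. Each bidder may always choose nothing at price zero. Her other options depend only on the opposing bid.

- If $\theta_j\in\{1,K\}$, she may buy any bundle in $A_i$ for $\pi$, or all items for $\pi+H(\mu-\alpha-3\rho)M$.
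- If $\theta_j=H$, she may buy any bundle in $A_i$ for $H\pi$.
- If the opposing bid is outside the support, she has no other option.

The auction finds each bidder's best option according to her bid. It implements the two options if they are jointly feasible. Otherwise it allocates nothing and charges nothing. This is individually rational, and exploitability is zero whenever the truthful choices are jointly feasible.

On the event above, for small $\rho$, the choices are as follows. Against scale $1$ or $K$, buying $y_i$ gives positive utility. Switching to all items adds at least $H(\mu-\alpha-2\rho)M$ in value at scale $H$, and at most $K(\mu-\alpha+2\rho)M$ at the other scales. So exactly the bidders of scale $H$ switch. Against scale $H$, a bidder of scale $H$ buys $y_i$ and the others buy nothing.

These choices are jointly feasible for every pair of scales. Expected exploitability is thus at most $HMe^{-cM}$. Revenue per item is at least
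$$2\big[(1-q)\alpha+q(1-q)H(\mu-\alpha)+q^2H\alpha\big]-O(H\rho)-o(1).$$
Since $1-qH=(1-q)/2$, the first term equals $\overline R$. Choosing $\rho$ small relative to $c_2/H$ proves the theorem. ∎

## F Proof of Theorem 4

We treat both settings together. An *option* is a pair $(a,p)\in[0,1]^M\times[0,M]$, with $p=0$ in the payment-free setting. Utilities are linear, so we may replace lotteries by their means. Note that $\beta\le1/2$ and $NM\Lambda\beta=\eta\nu$.

Let $\psi(u)=\log(u+\beta)$. Define agent $i$'s *score* $S_i^f$ at a profile to be $\psi(u_i^f)$ in the payment-free setting, and her payment in an auction. The function $\psi$ is concave and $(1/\beta)$-Lipschitz, so it varies by at most $M/\beta$ on $[0,M]$.

### F.1 From an Average Bound to a Uniform Bound

Set $\zeta=2\beta^4$. We construct a feasible rule $g$ on $[0,1]^{NM}$ with two properties.

1. At each profile $z$, agent $i$'s outcome lies in a compact menu $\mathcal M_i(z_{-i})$ containing $(0,0)$. Its utility is within $\zeta$ of that of her best option in the menu.
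2. $\sum_i\mathbb ES_i^g\ge\sum_i\mathbb ES_i^f-\eta$.

Under hypothesis (ii), take $g=f$. The menu is the closure of the set of outcomes that the agent can obtain, together with $(0,0)$.

Under hypothesis (i), put $\gamma=\beta^5$. Partition $[0,1]^M$ into $n\le\beta^{-6M}$ cells of side at most $\gamma$. Call a cell *heavy* for agent $i$ if its probability is at least $\gamma/n$, and *light* otherwise. Her light cells have total probability at most $\gamma$.

For each agent and each cell of positive probability, independently draw a representative from her law conditioned on that cell. Let $\hat v$ be the profile of representatives of the cells containing $v$. Averaged over these draws and over $v\sim F$, the profile $\hat v$ has law $F$.

Call a tuple of heavy cells for the other agents *bad for $i$* if, for some heavy cell of $i$, her exploitability at the representative profile exceeds $\gamma$. Each heavy cell has probability at least $\gamma/n$. Independence, a union bound and Markov's inequality therefore bound the probability of a bad tuple by
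$$\frac n\gamma\cdot\frac{\mathbb E[\mathrm{expl}_i]}{\gamma}\le\beta^{15M-10}\le\gamma.$$

Define agent $i$'s menu and outcome at $z$ as follows.

- If another agent is in a light cell, or the others' tuple is bad for $i$, her only option is $(0,0)$.
- Otherwise her menu is the closure of the outcomes she can obtain from $f$ against $\hat z_{-i}$, together with $(0,0)$. If her own cell is heavy, she receives her outcome under $f(\hat z)$. If it is light, she receives her best option.

If all cells are heavy, each agent receives her part of $f(\hat z)$ or nothing. If some cell is light, at most one agent receives anything. So $g$ is feasible.

Moving within a cell changes the utility difference between two options by at most $M\gamma$. Property 1 follows because $(M+1)\gamma\le\zeta$.

With probability at least $1-(N+1)\gamma$, agent $i$ receives her outcome under $f(\hat v)$. Her value for that bundle is within $M\gamma$ of her representative's. Her expected score thus falls by at most
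$$(N+2)M\gamma/\beta\le\beta\le\eta/N.$$
Summing over agents shows that some fixed choice of representatives satisfies property 2.

### F.2 From a Uniform Bound to Exact IC

Let $(A_i(z),p_i(z))$ be a best option for $z_i$ in $\mathcal M_i(z_{-i})$. Put $s=\beta^2$ and $h=\beta^3$. Draw all $\xi_{im}$ independently and uniformly from $[1-2s,1-s]$. For $v\in[\nu,1]^{NM}$, define the allocation and payment
$$\tilde g_i(v)=\frac{\mathbb E_\xi[\xi_i\circ A_i(\xi\circ v)]}{1+3\eta},\qquad\tilde p_i(v)=\frac{\mathbb E_\xi[p_i(\xi\circ v)]}{1+3\eta}.$$

**Incentives.** For each $\xi$, agent $i$'s menu is independent of her report. An option $(a,p)$ contributes $(\xi_i\circ v_i)\cdot a-p$ to her utility, up to the common factor $1/(1+3\eta)$. A truthful report maximizes this expression, and the maximum is nonnegative. The rule is therefore IC and individually rational.

**Feasibility.** Let $z=\xi\circ v$. Obtain $z^+$ by increasing $z_{im}$ by $hv_{im}$, which keeps it in $[0,1]$. Agent $i$ has the same menu at $z$ and $z^+$. Her best option at $z$ is at least as good for $z_i$ as her outcome under $g(z^+)$. For $z_i^+$, it is better than that outcome by at most $\zeta$. Combining these inequalities gives
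$$A_{im}(z)\le g_{im}(z^+)+\frac{\zeta}{h\nu}.$$
For fixed $v$, the laws of $z$ and $z^+$ are at total variation distance $h/s$. Since $g$ is feasible,
$$\sum_i\mathbb E_\xi A_{im}(z)\le1+N\Big(\frac hs+\frac\zeta{h\nu}\Big)\le1+3\eta.$$
Thus $\tilde g$ is feasible.

**Nash welfare.** In the payment-free setting, allocate $(\tilde g_i+\eta\mathbf 1/N)/(1+\eta)$. This remains feasible and IC. Agent $i$'s utility is at least
$$\frac{\mathbb E_\xi\,u_i^g(\xi\circ v)+\beta}{(1+\eta)(1+3\eta)}.$$
By concavity, its logarithm is at least $\mathbb E_\xi S_i^g(\xi\circ v)-4\eta$.

By smoothness and independence, the law of $\xi\circ v$ is within $2sN\Lambda$ of $F$ in total variation. Replacing it by $F$ changes an expected score by at most $2sN\Lambda M/\beta\le2\eta$. Finally, apply property 2 and $S_i^f\ge\log u_i^f$. Average expected log utility has fallen by at most $7\eta$.

**Revenue.** Let $z^-=((1-h)z_i,z_{-i})$, and let $(a^-,p^-)$ be agent $i$'s outcome under $g(z^-)$. Then
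$$z_i\cdot A_i(z)-p_i(z)\ge z_i\cdot a^--p^-,$$
$$(1-h)z_i\cdot a^--p^-\ge(1-h)z_i\cdot A_i(z)-p_i(z)-\zeta.$$
Multiply the first inequality by $1-h$ and add the second. This gives $p_i(z)\ge p^--\zeta/h$.

For $z=\xi\circ v$ with $v\sim F$, the law of $z^-$ is within $3sN\Lambda$ of $F$. Payments lie in $[0,M]$, so
$$\mathbb E\,p_i(\xi\circ v)\ge\mathbb ES_i^g-3sN\Lambda M-\zeta/h\ge\mathbb ES_i^g-5\beta.$$
Sum over agents, and use property 2, $N\beta\le\eta$ and $\mathrm{Rev}(f)\le M$. The revenue is at least
$$\frac{\mathrm{Rev}(f)-6\eta}{1+3\eta}\ge\mathrm{Rev}(f)-9\eta M.\qquad∎$$
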